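\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B_\phi}
\newcommand{\D}{D_{\mathcal B_\phi}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{Barron Transport Balls and Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

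\begin{document}
\maketitle

\begin{abstract}
The Barron transport metric of Dogariu and Bruna is the least total weight that a neural ODE needs to carry one probability measure to another. We ask which measures lie within distance $R$ of the standard Gaussian. For ReLU networks, they are the mixtures of $e^{\Theta(R)}$ translated Gaussians, up to a Wasserstein error $O(\sqrt R)$ which cannot be reduced. The constants do not depend on the dimension, and the same description holds for residual networks of any depth and width whose weight decay penalty is $R$.

We also prove two inequalities with optimal constants. Every density in the ball is pointwise at most $e^R$ times a Gaussian mixture, and the mutual information across a Gaussian channel is $1$-Lipschitz for the Barron metric at every noise level. As a consequence, a target in $\R^d$ can be approximated at cost $o(d)$ if and only if it is, to leading order, exactly as hard to denoise as white noise. Further consequences are the order of the ReLU distance to every Gaussian and to tensor powers, and a bound for diffusion samplers in which the Barron distance replaces the dimension.
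\end{abstract}

\tableofcontents

\section{Introduction}

A flow model turns noise into data by integrating a learned velocity field. One draws $X_0$ from the standard Gaussian $\gamma_d$ and solves $\dot X_t=v_t(X_t)$, so that $\rho_t=\Law(X_t)$ obeys
\begin{equation}\label{eq:ce}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0 .
\end{equation}
Many fields lead to the same target, and some are much cheaper to implement than others. Dogariu and Bruna \cite{DB} make this precise by charging each $v_t$ its Barron norm, which is the total weight of its best representation as a two-layer network with activation $\phi$. The least total charge for going from $\mu$ to $\nu$ is their \emph{Barron transport metric} $\D(\mu,\nu)$. They use it as a benchmark, showing for instance that the denoising path can be exponentially longer than the best path.

Once distributions have a measure of complexity, one wants to know which of them are simple. This paper asks:
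\begin{center}
\emph{What does the Barron ball of radius $R$ around the Gaussian contain?}
\end{center}
Members are easy to produce, since each teacher network supplies one. Excluding a measure is harder. A flow of length $R$ may use any number of neurons, pointing in any directions, and it may amplify what they compute by a factor $e^R$. We are mainly interested in $1\ll R\ll d$, where the budget is large but does not allow the flow to reshape each coordinate separately.

\subsection{Main results}

The first result describes the ball without reference to networks. The second gives sharp inequalities which every Barron transport obeys, and relates the metric to denoising.

\paragraph{The shape of the ball.}

\begin{theorem}[Mixture characterization, informal]\label{thm:inf1}
Let $\phi$ be the ReLU, $d\ge2$ and $R\ge1$. With universal constants:
\begin{itemize}
\item \textbf{(Theorem \ref{thm:main}(i)).} If $\D(\gamma_d,\pi)\le R$, then $\pi$ is within $W_2$-distance $O(\sqrt R)$ of a mixture of $e^{O(R)}$ Gaussians $\mathcal N(m_i,I_d)$ with $|m_i|\le e^{O(R)}$.
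\item \textbf{(Theorem \ref{thm:main}(ii)).} Every such mixture is within $W_2$-distance $\eps$ of a measure at Barron distance $O(R+\log(1/\eps))$ from $\gamma_d$.
\end{itemize}
Both statements also hold for finite ResNets, with weight decay in place of Barron length.
\end{theorem}

The mean squared error per coordinate in the first item is $O(R/d)$. At this resolution, all that a network of weight $R$ can do to Gaussian noise is read $O(R)$ bits from it and add a vector chosen by those bits. Conversely, it can afford an arbitrary table of $e^{R}$ such vectors.

\paragraph{Sharp inequalities and denoising.}
Write $\mmse_\mu(s)$ for the optimal mean squared error in denoising $\mu$ at signal-to-noise ratio $s$.

\begin{theorem}[Sharp inequalities, informal]\label{thm:inf2}
For the ReLU activation, the following hold.
\begin{itemize}
\item \textbf{(Theorem \ref{thm:dom}).} If $\D(\gamma_d,\pi)<R$, then $\pi\le e^R\,(\lambda*\gamma_d)$ for a probability measure $\lambda$.
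\item \textbf{(Theorem \ref{thm:info}).} For all $\mu,\nu$ with finite second moments and all $s_0<s_1$,
\[
\D(\mu,\nu)\ge\frac12\Big|\int_{s_0}^{s_1}\big(\mmse_\mu(s)-\mmse_\nu(s)\big)\,ds\Big|.
\]
\item \textbf{(Theorem \ref{thm:sub}).} A sequence of targets can be approximated with squared $W_2$ error $o(d)$ at Barron cost $o(d)$ if and only if $\mmse(s)=\frac d{1+s}+o(d)$ for every $s>0$.
\end{itemize}
The constants in the first two items are optimal, and both inequalities also hold for $\tanh$.
\end{theorem}

These inequalities show that nonlinearity gives no shortcut to a Gaussian target (Corollary \ref{cor:gauss}), and that $n$ independent copies of a target cost $\Omega(n)$ unless the target is a translate of the Gaussian (Corollary \ref{cor:tensor}). They also complement the negative results of \cite{DB} on denoising. Although the denoising drifts may be expensive to represent, a sampler needs to evaluate them at only $\widetilde O(1+\D(\gamma_d,\pi)/\eps^2)$ noise levels (Corollary \ref{cor:steps}).

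\subsection{Related work}

\paragraph{The cost of neural flows.}
Barron and flow-induced spaces were developed in \cite{EMW}. In \cite{DB}, the distance to a Gaussian is determined up to constants for the identity activation, and single-index perturbations are analyzed to first order. For bounded activations, that paper also gives lower bounds through $W_\infty$ and $\KL$, which are of order $\sqrt d$ on product measures at finite distance. Ruiz-Balet and Zuazua \cite{RZ} bound the size of a control from below by the change in differential entropy. This is the noiseless limit of Theorem \ref{thm:info}, and it vanishes for volume-preserving pushforwards such as the triangular shears of \cite{DB}. Cheng, Li, Lin and Shen \cite{CLLS} identify minimal flow time with a sub-Finsler distance between maps, and compute it for a ReLU family in dimension one. Constructive upper bounds appear in \cite{RZ,GR}. We know of no earlier two-sided description of the reachable measures in high dimension.

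\paragraph{Decompositions into mixtures.}
Nonlinear large deviation theory shows that a measure whose log-density has a small set of gradients is close to a mixture of Gaussian translates or product measures \cite{CD,Eldan,Austin}. Eldan, Lehec and Shenfeld \cite{ELS} reach a related conclusion from a small log-Sobolev deficit. Theorem \ref{thm:main}(i) has a conclusion of this kind, but its hypothesis concerns the generator. The density may be discontinuous, and its deficit infinite.

\paragraph{Diffusion samplers.}
The standard bound on the number of denoising steps in $\KL$ is nearly linear in $d$ \cite{Benton}. Dimension-free bounds are known for targets close in total variation to isotropic Gaussian mixtures \cite{LCW}, with a better dependence on accuracy than ours, and for targets of small discrete entropy \cite{ABZ}. See also \cite{Wain} for data-dependent schedules. Expressing the discretization error through mutual information, as we do, follows \cite{RP}.

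\paragraph{Origins of the techniques.}
Lemma \ref{lem:Q} is a domination inequality of the type used for Lipschitz summing maps \cite{FJ}. Tracking a system with a noisy copy of itself is reminiscent of asymptotic coupling \cite{HMS} and of bit-rate bounds for state estimation \cite{LM}. For linear fields, the derivative in Lemma \ref{lem:info} is due to Palomar and Verd\'u \cite{PV}. Our construction combines the compression and expansion of \cite[Example 4]{DB} with the use of one noise coordinate as an index, as in \cite{BT}.

\subsection{Statement of AI usage}
This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm and $|x|_Q^2=\la x,Qx\ra$ for $Q\succeq0$. The set $\mathcal P_2(\R^d)$ consists of the probability measures with finite second moment, and $h$ denotes differential entropy. The letter $C$ and the symbol $\asymp$ refer to universal constants.

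\subsection{Barron transport metric}

Throughout, $\phi$ is either the ReLU or a bounded nondecreasing $1$-Lipschitz function with $\phi(0)=0$, such as $\tanh$. Following \cite{DB}, for the ReLU we set
\[
\|v\|_{\B}=\inf\Big\{\int(|a|+|b|)\,d|\vartheta|(a,b):\ v(x)=\int\phi(\la a,x\ra+b)\,d\vartheta(a,b)\Big\},
\]
where $\vartheta$ ranges over $\R^d$-valued measures. For bounded $\phi$ the weight is $1+|a|+|b|$. The \emph{length} of a solution of \eqref{eq:ce} is $\int_0^1\|v_t\|_{\B}dt$, and $\D(\mu,\nu)$ is the infimum of the lengths of solutions with $\rho_0=\mu$ and $\rho_1=\nu$.

Both $|v(0)|$ and the Lipschitz constant of $v$ are at most $\|v\|_{\B}$. A transport of finite length therefore has a bi-Lipschitz flow $(T_t)$, and $\rho_t=(T_t)_\#\mu$ \cite[Section 8.1]{AGS}.

\subsection{Gaussian channels}

Let $X\sim\mu\in\mathcal P_2(\R^d)$ and $Z\sim\gamma_d$ be independent, and let $Y=\sqrt sX+Z$. Define
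\[
\mathsf I_\mu(s)=I(X;Y)=h(Y)-h(Z),\qquad \mmse_\mu(s)=\E\big|X-\E[X\mid Y]\big|^2 .
\]
The function $\mathsf I_\mu$ is concave, with $\mathsf I_\mu(0)=0$ and $\mathsf I_\mu'=\frac12\mmse_\mu$ \cite{GSV}. For $\mu=\gamma_d$ it equals $\frac d2\log(1+s)$. By scaling,
\begin{equation}\label{eq:Delta}
\Delta_\mu(t):=h\big(\sqrt tX+\sqrt{1-t}\,Z\big)-h(Z)=(\mathsf I_\mu-\mathsf I_{\gamma_d})\Big(\frac t{1-t}\Big),\qquad 0\le t<1 .
\end{equation}
We also use Talagrand's inequality $W_2(\rho,\gamma_d)^2\le2\KL(\rho\|\gamma_d)$ \cite{Tal}.

\section{The Barron Ball Around the Gaussian}

\subsection{Trace-class control of a Barron field}

Our lower bounds rest on the fact that the increments of a Barron field are controlled by matrices of small trace which do not depend on the position.

\begin{lemma}\label{lem:Q}
For each $v\in\B$ there are $Q^+,Q^-\succeq0$ such that $Q=Q^++Q^-$ has $\tr Q\le\|v\|_{\B}$ and, for all $x,y,w\in\R^d$,
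\begin{gather}
-|x-y|^2_{Q^-}\le\la x-y,v(x)-v(y)\ra\le|x-y|^2_{Q^+},\label{eq:mono}\\
\la w,v(x)-v(y)\ra\le2\,|w|_Q\,|x-y|_Q .\label{eq:dom}
\end{gather}
\end{lemma}
\begin{proof}
Take a representation $d\vartheta=u\,d|\vartheta|$ with $|u|=1$, and put $\theta=a/|a|$ and $d\omega=|a|\,d|\vartheta|$. Since $\phi$ is nondecreasing and $1$-Lipschitz,
\[
v(x)-v(y)=\int c\,u\,\la\theta,x-y\ra\,d\omega,\qquad c=c(a,b,x,y)\in[0,1].
\]
Set $Q^\pm=\frac14\int(u\pm\theta)(u\pm\theta)^\top d\omega$. The identity $4\la u,w\ra\la\theta,w\ra=\la u+\theta,w\ra^2-\la u-\theta,w\ra^2$ gives \eqref{eq:mono}. As $Q=\frac12\int(uu^\top+\theta\theta^\top)d\omega$, Cauchy--Schwarz gives \eqref{eq:dom}, and $\tr Q=\int|a|\,d|\vartheta|$. Finally, pass to a convergent subsequence of the matrices along a minimizing sequence of representations.
\end{proof}

Along a transport of length $R$, the valid pairs $(Q_t^+,Q_t^-)$ form a nonempty compact set. It is cut out by countably many inequalities which are Borel in $t$ and continuous in the matrices, so we may select the pairs measurably. We then write
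\begin{equation}\label{eq:Rpm}
R_\pm=\int_0^1\tr Q_t^\pm\,dt,\qquad R_++R_-\le R .
\end{equation}
By \eqref{eq:mono} we have $-\tr Q_t^-\le\operatorname{div}v_t\le\tr Q_t^+$. Liouville's formula, after mollification, gives
\begin{equation}\label{eq:jac}
e^{-R_-}\le\det DT_1\le e^{R_+}\quad\text{almost everywhere.}
\end{equation}

\subsection{Characterization by mixtures}

\begin{definition}[Three model classes]
For $R\ge1$, define the following subsets of $\mathcal P_2(\R^d)$.
\begin{itemize}
\item \textbf{(Flows).} $\mathsf F(R)=\{\pi:\D(\gamma_d,\pi)\le R\}$.
\item \textbf{(ResNets).} $\mathsf N(R)$ consists of the pushforwards of $\gamma_d$ by finite compositions of layers $x\mapsto x+U_\ell\,g_\ell(W_\ell x+b_\ell)$ with
\[
\frac12\sum_\ell\big(\|U_\ell\|_F^2+\|W_\ell\|_F^2+|b_\ell|^2\big)\le R .
\]
Each $g_\ell$ may be any $1$-Lipschitz map between Euclidean spaces with $g_\ell(0)=0$.
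\item \textbf{(Mixtures).} $\mathsf G(R)$ consists of the measures $\sum_{i=1}^Np_i\,\mathcal N(m_i,I_d)$ with $N\le e^R$ and $|m_i|\le e^R$.
\end{itemize}
For each of these families $\mathsf C$, let $\cost_{\mathsf C}(\pi)=\inf_{R\ge1}\{R+W_2(\pi,\mathsf C(R))^2\}$.
\end{definition}

Thus $\cost_{\mathsf F}$ and $\cost_{\mathsf N}$ are the optimal values of a natural training objective, namely squared Wasserstein loss plus a penalty on the weights.

\begin{theorem}[Mixture characterization]\label{thm:main}
There is a universal $C$ such that the following hold for all $R\ge1$.
\begin{enumerate}
\item[(i)] Every $\pi\in\mathsf F(R)\cup\mathsf N(R)$ satisfies $W_2(\pi,\mathsf G(CR))^2\le CR$.
\item[(ii)] Let $\phi$ be the ReLU, $d\ge2$ and $0<\eps\le\frac12$. Every $\pi\in\mathsf G(R)$ is within $W_2$-distance $\eps$ of $\mathsf F(R')\cap\mathsf N(R')$, where $R'=C(R+\log(1/\eps))$.
\end{enumerate}
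In particular, for the ReLU and $d\ge2$,
\[
\cost_{\mathsf F}(\pi)\asymp\cost_{\mathsf N}(\pi)\asymp\cost_{\mathsf G}(\pi)\qquad\text{for all }\pi\in\mathcal P_2(\R^d).
\]
\end{theorem}
\begin{proof}
See Sections \ref{app:forward} and \ref{app:converse}. The last claim follows from (i), (ii) and the triangle inequality.

For (i), we run a second copy of the network $T$ on the input $0$, and inject noise whose covariances are given by the matrices $Q$. For every typical $x$, the output of this one random network falls near the displacement $T(x)-x$ with probability $e^{-O(R)}$. A packing argument then leaves room for only $e^{O(R)}$ displacements. For (ii), we store the means in a table indexed by one coordinate. Dilating two coordinates makes the table cheap to read, however many output coordinates it has.
\end{proof}

\begin{remark}[Optimality]
Neither order in (i) can be improved for the ReLU. Halving $k$ coordinates costs $O(k)$, and comparing their total variance shows that the result has $W_2^2\ge k/4$ from every measure $\lambda*\gamma_d$. Multiplying one coordinate by $e^{R/2}$ costs at most $R$, and a mixture of $N$ translates is then at distance at least $e^{R/2}/(CN)-1$.
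\end{remark}

\begin{remark}[Finite depth]
Question 1 of \cite{DB} asks how the depth-$L$ distance $\D^{(L)}$ converges to $\D$. It need not converge: the single block $x\mapsto x-x$ gives $\D^{(L)}(\gamma_d,\delta_0)\le2d$ for every $L$, whereas $\D(\gamma_d,\delta_0)=\infty$. Our proof of (i) covers Barron blocks, invertible or not. So a finite ReLU network of cost $R$ can always be replaced by a flow of cost $CR$, with squared error $CR$.
\end{remark}

\subsection{Pointwise domination}

Using only the expanding part $Q^+$ as the noise covariance gives a statement with no approximation error.

\begin{theorem}[Domination by a mixture]\label{thm:dom}
If $\D(\gamma_d,\pi)<R$, then there is a probability measure $\lambda$ on $\R^d$ with $\pi\le e^R\,(\lambda*\gamma_d)$.
\end{theorem}
\begin{proof}
Take a transport of length at most $R$. Let $B$ be a Brownian motion, and solve
\[
d\xi_t=v_t(\xi_t)\,dt+(2Q_t^+)^{1/2}dB_t,\qquad \xi_0=0 .
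\]
Put $\lambda=\Law(\xi_1)$. Fix $x$, and let $y_t=T_t(x)-\xi_t$ and $G_t=e^{-|y_t|^2/2}$. By It\^o's formula and \eqref{eq:mono},
\[
\frac d{dt}\E G_t=\E\Big[G_t\Big(|y_t|^2_{Q_t^+}-\big\la y_t,v_t(T_t(x))-v_t(\xi_t)\big\ra-\tr Q_t^+\Big)\Big]\ge-\tr Q_t^+\;\E G_t .
\]
The stochastic integral has mean zero because $e^{-|y|^2/2}$ has a bounded gradient. In terms of densities, we obtain $(\lambda*\gamma_d)(T_1(x))\ge e^{-R_+}\gamma_d(x)$. On the other hand, \eqref{eq:jac} gives $\pi(T_1(x))\le e^{R_-}\gamma_d(x)$ almost everywhere. Now use \eqref{eq:Rpm}.
\end{proof}

The exponent is optimal for the ReLU. Following $-\phi(x_1)e_1$ for time $R$ yields a density with essential supremum $e^R(2\pi)^{-d/2}$, and no mixture exceeds $(2\pi)^{-d/2}$.

As an application, the formula of \cite[Proposition 3]{DB} for affine drifts remains true when nonlinear drifts are allowed.

\begin{corollary}[Gaussian targets]\label{cor:gauss}
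For the ReLU and $\Sigma\succ0$, with $\|\cdot\|_*$ the nuclear norm,
\[
\D\big(\gamma_d,\mathcal N(m,\Sigma)\big)\asymp\log(1+|m|)+\|\log\Sigma\|_* .
\]
\end{corollary}
\begin{proof}
The upper bound is proved in \cite{DB} for the identity activation, and $z=\phi(z)-\phi(-z)$.

For the lower bound, take a transport of length $R$. Let $\sigma_i^2$ be the eigenvalues of $\Sigma$, and let $S_\pm=\sum_i(\log\sigma_i)_\pm$. Project the conclusion of Theorem \ref{thm:dom} onto the eigenspaces with $\sigma_i<1$. Comparing the suprema of the two densities gives $S_-\le R$. By \eqref{eq:jac}, $S_+-S_-=h(\pi)-h(\gamma_d)\le R$. Hence $\|\log\Sigma\|_*=2(S_++S_-)\le6R$.

Finally, let $f(t)=\E|T_t(X)-X|$ with $X\sim\gamma_d$. Since $\E|\phi(\la a,T_t(X)\ra+b)|\le(|a|+|b|)(1+f(t))$, we have $f'\le\|v_t\|_{\B}(1+f)$. Therefore $1+|m|\le1+f(1)\le e^R$.
\end{proof}

\section{Denoising and the Barron Metric}

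\subsection{A lower bound at every noise level}

The next inequality holds for arbitrary endpoints. Its left side involves only the optimal values of the denoising loss.

\begin{theorem}[Mutual information is $1$-Lipschitz]\label{thm:info}
Let $\mu,\nu\in\mathcal P_2(\R^d)$. For every finite-length transport from $\mu$ to $\nu$ and every $s\ge0$,
\begin{equation}\label{eq:twosided}
-R_-\le\mathsf I_\nu(s)-\mathsf I_\mu(s)\le R_+ .
\end{equation}
Consequently, for all $0\le s_0<s_1$,
\[
\frac12\Big|\int_{s_0}^{s_1}\big(\mmse_\mu(s)-\mmse_\nu(s)\big)\,ds\Big|\le\D(\mu,\nu).
\]
\end{theorem}
\begin{proof}
See Section \ref{app:info}. The derivative of $\mathsf I$ along the flow is the pairing in \eqref{eq:mono}, evaluated at two posterior samples. The average posterior covariance is at most that of the noise, so only $\tr Q^\pm$ appears.
\end{proof}

The constant is optimal for the ReLU. The field $\phi(x)$ carries the uniform law on $[0,1]$ to the uniform law on $[0,e^R]$ in time $R$, and the difference of mutual informations tends to $R$ as $s\to\infty$.

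\begin{corollary}[Tensor powers]\label{cor:tensor}
Suppose that $\D(\gamma_k,\pi)<\infty$ and that $\pi$ is not a translate of $\gamma_k$. Then there is $c_\pi>0$ such that, for all $n$,
\[
c_\pi n\le\D(\gamma_{kn},\pi^{\otimes n})\le n\,\D(\gamma_k,\pi).
\]
\end{corollary}
\begin{proof}
For the upper bound, move one block at a time. Since $\mathsf I$ is additive over products, the lower bound holds with $c_\pi=\sup_s|\mathsf I_\pi(s)-\mathsf I_{\gamma_k}(s)|$. If $c_\pi=0$, then $X\sim\pi$ has total variance $2\mathsf I_\pi'(0)=k$, and $X+Z$ has the largest entropy allowed by its total variance. So $X+Z$ is Gaussian with covariance $2I_k$, which makes $\pi$ a translate of $\gamma_k$.
\end{proof}

For a nonzero translate, by contrast, the ReLU distance is of order $\log n$ by Corollary \ref{cor:gauss}.

\subsection{Targets of sublinear cost}

At the scale of the dimension, Theorem \ref{thm:info} is the only obstruction to cheap transport from the Gaussian.

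\begin{theorem}[Criterion for sublinear cost]\label{thm:sub}
Let $\phi$ be the ReLU. Let $X_d\sim\pi_d\in\mathcal P_2(\R^d)$, and suppose that $(|X_d|^2/d)_d$ is uniformly integrable. The following are equivalent as $d\to\infty$.
\begin{enumerate}
\item[(a)] There are $\hat\pi_d$ with $\D(\gamma_d,\hat\pi_d)=o(d)$ and $W_2(\pi_d,\hat\pi_d)^2=o(d)$.
\item[(b)] There are $R_d=o(d)$ with $W_2(\pi_d,\mathsf G(R_d))^2=o(d)$.
\item[(c)] For every $s>0$, $\ \mmse_{\pi_d}(s)=\frac d{1+s}+o(d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The equivalence of (a) and (b) is contained in Theorem \ref{thm:main}. See Section \ref{app:sub} for the rest.
\end{proof}

Suppose, for example, that at some fixed noise level a denoiser achieves a loss smaller than the white noise value by a constant factor. Then every flow which generates the data with sufficiently small error per coordinate has length $\Omega(d)$.

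\subsection{The number of denoising steps}

Let $X\sim\pi$, and let $(S_t)_{t\in[0,1]}$ be a Brownian bridge from $0$ to $X$. Then $S_t/\sqrt t$ has the law of $\sqrt tX+\sqrt{1-t}\,Z$, so this is the usual denoising path after rescaling. The process solves $dS_t=u_t(S_t)dt+dB_t$ with $u_t(y)=(\E[X\mid S_t=y]-y)/(1-t)$.

Given $0<\eta<\frac12$, choose $\eta=t_0<\dots<t_N=1-\eta$ equally spaced in $\log\frac t{1-t}$. The sampler with exact drifts starts from $\hat S_0\sim\mathcal N(0,\eta I_d)$ and iterates
\[
\hat S_{k+1}=\hat S_k+(t_{k+1}-t_k)\,u_{t_k}(\hat S_k)+\sqrt{t_{k+1}-t_k}\,Z_k
\]
with independent $Z_k\sim\gamma_d$.

\begin{corollary}[Barron distance replaces dimension]\label{cor:steps}
If $\D(\gamma_d,\pi)<\infty$ and $N\ge2\log(1/\eta)$, then
\[
\KL\big(\Law(S_{1-\eta})\,\|\,\Law(\hat S_N)\big)\le\frac\eta2\big(d+\E|X|^2\big)+\frac{8\log(1/\eta)}N\,\D(\gamma_d,\pi).
\]
\end{corollary}
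\begin{proof}
See Section \ref{app:steps}. The discretization error is a weighted integral of $-\Delta_\pi''$, and $\Delta_\pi$ is a concave function which is bounded by Theorem \ref{thm:info}.
\end{proof}

The dimension enters the required number of steps only through $\log(1/\eta)$.

\section{Outlook}

\subsection{Finer resolution}
Theorem \ref{thm:main} says nothing about features of the target whose squared Wasserstein size is much smaller than $R$. The single-index perturbations of \cite{DB} are of this kind. Our ResNet class allows arbitrary Lipschitz blocks, so any advantage of deep blocks over shallow ones is also confined to that finer scale.

\begin{question}
Is there a description of $\inf_{\hat\pi}\{\D(\gamma_d,\hat\pi)+\beta\,W_2(\hat\pi,\pi)^2\}$, free of networks, with constants uniform as $\beta\to\infty$?
\end{question}

\subsection{Bounded activations}
Our converse uses the homogeneity of the ReLU. It fails as stated for $\tanh$, because a flow of length $R$ then moves no point farther than $R$.

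\begin{question}
Which Gaussian mixtures can be approximated by $\tanh$ flows of length $R$?
\end{question}

\begin{thebibliography}{99}
\bibitem{ABZ} A. Aghapour, E. Bayraktar and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{Austin} T. Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.} 47, 2019.
\bibitem{BT} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem{Benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{CD} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299, 2016.
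\bibitem{CLLS} J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{DB} E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
\bibitem{EMW} W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55, 2022.
\bibitem{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{ELS} R. Eldan, J. Lehec and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
\bibitem{FJ} J. Farmer and W. Johnson. Lipschitz $p$-summing operators. \emph{Proc. Amer. Math. Soc.} 137, 2009.
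\bibitem{GR} B. Geshkovski and D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HMS} M. Hairer, J. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{LCW} G. Li, C. Cai and Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300, 2025.
\bibitem{LM} D. Liberzon and S. Mitra. Entropy and minimal bit rates for state estimation and model detection. \emph{IEEE Trans. Automat. Control} 63, 2018.
\bibitem{PV} D. Palomar and S. Verd\'u. Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 52, 2006.
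\bibitem{PW} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{RP} G. Reeves and H. Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.
\bibitem{RZ} D. Ruiz-Balet and E. Zuazua. Control of neural transport for normalizing flows. arXiv:2307.07817, 2023.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Wain} M. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{From networks to mixtures}\label{app:forward}

We treat flows and finite networks together.

\begin{definition}
A vector field $v$ has \emph{size at most $r$} if $|v(0)|\le r$ and \eqref{eq:dom} holds for some $Q\succeq0$ with $\tr Q\le r$. A \emph{residual map of size $R$} is a composition $T=(\Id+v_L)\circ\dots\circ(\Id+v_1)$ in which $v_\ell$ has size at most $r_\ell$ and $\sum_\ell r_\ell\le R$. We write $Q_\ell$ for the matrix of $v_\ell$, and $\bar Q=\sum_\ell Q_\ell$.
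\end{definition}

\begin{lemma}[A noisy copy tracks every input]\label{lem:track}
Let $T$ be a residual map of size $R$. There is a random vector $\xi$ such that, for all $x,z\in\R^d$,
\begin{equation}\label{eq:track}
\E\exp\Big(-\frac12|T(x)-z-\xi|^2\Big)\ge\exp\Big(-\frac12|x-z|^2-|z|^2_{\bar Q}-3R\Big).
\end{equation}
Moreover, $|T(0)|\le e^{3R}$ and
\begin{equation}\label{eq:growth}
|T(x)-z-T(0)|\le e^{2R}\big(|x-z|+2\sqrt R\,|z|_{\bar Q}\big).
\end{equation}
\end{lemma}
\begin{proof}
For $A\succ0$ and $G\sim\mathcal N(0,\Gamma)$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\E\exp\Big(-\frac12|y-G|_A^2\Big)=\det(I+A\Gamma)^{-1/2}\exp\Big(-\frac12|y|^2_{(A^{-1}+\Gamma)^{-1}}\Big).
\end{equation}
Take independent $G_\ell\sim\mathcal N(0,I-(I+2Q_\ell)^{-1})$ and $G_\ell'\sim\mathcal N(0,4Q_\ell)$. Define
\[
\xi_0=0,\qquad \xi_\ell'=\xi_{\ell-1}+G_\ell,\qquad \xi_\ell=\xi_\ell'+v_\ell(\xi_\ell')+G_\ell',\qquad \xi=\xi_L .
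\]
Let $x_0=x,\dots,x_L=T(x)$ be the hidden states of the original network. Fix $\ell$, and abbreviate
\[
Q=Q_\ell,\qquad y=x_{\ell-1}-z-\xi_\ell',\qquad q=v_\ell(x_{\ell-1})-v_\ell(\xi_\ell').
\]
Then $x_\ell-z-\xi_\ell=y+q-G_\ell'$. By convex duality and \eqref{eq:dom},
\begin{align*}
\frac12|y+q|^2_{(I+4Q)^{-1}}
&=\sup_w\Big\{\la w,y\ra-\frac12|w|^2+\la w,q\ra-2|w|_Q^2\Big\}\\
&\le\frac12|y|^2+\frac12|y+z|_Q^2\ \le\ \frac12|y|^2_{I+2Q}+|z|_Q^2 .
\end{align*}
Average over $G_\ell'$, using \eqref{eq:gauss} with $A=I$, and apply this bound. Then average over $G_\ell$, using \eqref{eq:gauss} with $A=I+2Q$, for which $A^{-1}+\Gamma=I$ and $I+A\Gamma=A$. The result is
\[
\E\Big[e^{-|x_\ell-z-\xi_\ell|^2/2}\,\Big|\,\xi_{\ell-1}\Big]\ge\frac{e^{-|z|_Q^2}}{\sqrt{\det(I+4Q)\det(I+2Q)}}\;e^{-|x_{\ell-1}-z-\xi_{\ell-1}|^2/2}.
\]
The denominator is at most $e^{3\tr Q}$. Iterating over $\ell$ proves \eqref{eq:track}.

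Next, \eqref{eq:dom} implies $|v_\ell(x)-v_\ell(x')|\le2\sqrt{r_\ell}\,|x-x'|_{Q_\ell}\le2r_\ell|x-x'|$. Let $x_\ell^0$ be the hidden states on the input $0$, and let $a_\ell=|x_\ell-z-x_\ell^0|$. Then
\[
|x^0_\ell|\le(1+2r_\ell)|x^0_{\ell-1}|+r_\ell,\qquad a_\ell\le(1+2r_\ell)a_{\ell-1}+2\sqrt{r_\ell}\,|z|_{Q_\ell}.
\]
The first recursion gives $|T(0)|\le Re^{2R}\le e^{3R}$. The second gives \eqref{eq:growth} by Cauchy--Schwarz.
\end{proof}

\begin{proposition}[Residual maps are nearly piecewise translations]\label{prop:quant}
Let $T$ be a residual map of size $R\ge1$, and let $X\sim\gamma_d$. There is a measurable $m:\R^d\to\R^d$ taking at most $e^{72R}$ values, each of norm at most $e^{7R}$, such that
\[
\E|T(X)-X-m(X)|^2\le630R .
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the projection onto the eigenspaces of $\bar Q$ with eigenvalue at least $1$. Its rank is at most $R$. The matrix $K=\Pi+\bar Q(I-\Pi)$ satisfies $0\preceq K\preceq I$ and $\tr K\le R$. Put $F(x)=T(x)-x+\Pi x$. Applying Lemma \ref{lem:track} with $z=x-\Pi x$, and using $\sqrt{1+4R}\le e^{2R}$, we get
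\begin{equation}\label{eq:F}
\E\,e^{-|F(x)-\xi|^2/2}\ge e^{-|x|_K^2-3R},\qquad |F(x)-F(0)|\le e^{4R}|x|_K .
\end{equation}

Let $\Omega=\{x:|x|_K^2\le68R\}$ and $r^2=142R+2$. For $x\in\Omega$, the first inequality in \eqref{eq:F} gives
\[
\mathbb P\big(|F(x)-\xi|\le r\big)\ge e^{-71R}-e^{-r^2/2}\ge e^{-72R}.
\]
Choose a maximal subset of $F(\Omega)$ which contains $F(0)$ and has pairwise distances greater than $2r$. The closed balls of radius $r$ around its points are disjoint, so it has at most $e^{72R}$ points. Their norms are at most $e^{3R}+e^{4R}\sqrt{68R}\le e^{7R}$. Let $m(x)$ be the point of this set nearest to $F(x)$, with ties broken in a fixed order. Then $|F-m|\le2r$ on $\Omega$, and $|F-m|\le|F-F(0)|$ everywhere.

To handle the complement of $\Omega$, let $V=|X|_K^2$. We have $\E e^{V/4}=\det(I-K/2)^{-1/2}\le e^{R/2}$ and $V\le3e^{V/8}$. By the second inequality in \eqref{eq:F},
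\[
\E\big[|F(X)-F(0)|^2\,\mathbf 1_{V>68R}\big]\le e^{8R}\cdot3e^{-68R/8}\,\E e^{V/4}\le3 .
\]
Hence $\E|F(X)-m(X)|^2\le4r^2+3\le579R$. Since $\E|\Pi X|^2\le R$, the claim follows from the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $T$ be a residual map of size $R$. Let $m_i$ be the values of $m(X)$ in Proposition \ref{prop:quant}, with probabilities $p_i$. The law of $X$ given $m(X)=m_i$ has relative entropy $\log(1/p_i)$ with respect to $\gamma_d$. By Talagrand's inequality and the convexity of $W_2^2$,
\[
W_2\Big(\Law(X+m(X)),\sum_ip_i\,\mathcal N(m_i,I_d)\Big)^2\le2\sum_ip_i\log\frac1{p_i}\le144R .
\]
Therefore $W_2(T_\#\gamma_d,\mathsf G(72R))\le38\sqrt R$.

A block $v(x)=Ug(Wx+b)$ satisfies $\la w,v(x)-v(y)\ra\le|U^\top w|\,|W(x-y)|$. So \eqref{eq:dom} holds with $Q=\frac12(UU^\top+W^\top W)$. Also $|v(0)|\le\|U\|_F|b|$. Its size is thus at most its weight decay penalty, which settles the case of $\mathsf N(R)$.

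For $\pi\in\mathsf F(R)$, take a transport of length at most $2R$, and cut $[0,1]$ into $L$ intervals which contribute equally to the length. Let $v_\ell$ and $Q_\ell$ be the integrals of $v_t$ and $Q_t^++Q_t^-$ over the $\ell$th interval. By Cauchy--Schwarz they satisfy \eqref{eq:dom}, so they define a residual map of size $2R$. This map is the Euler scheme for the flow, and it differs from $T_1(x)$ by $O_R((1+|x|)/L)$. Its pushforward of $\gamma_d$ therefore converges to $\pi$ in $W_2$ as $L\to\infty$.
\end{proof}

\subsection{From mixtures to networks}\label{app:converse}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Write $x=(x_1,x_2,z)\in\R\times\R\times\R^{d-2}$. Call a quantity \emph{moderate} if it is at most $(e^R/\eps)^C$ for a universal $C$. It suffices to reach accuracy $O(\eps)$ at a cost which is the logarithm of a moderate number. We use three moves.
\begin{itemize}
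\item Multiplying one coordinate by $a>0$ costs at most $2|\log a|$.
\item A shear $x\mapsto x+w(x)$, where $w$ does not depend on the coordinates that it changes, costs at most $\|w\|_{\B}$.
\item If $w$ changes only one coordinate and $\|w\|_{\B}\le\Lambda$ with $\Lambda\ge1$, the shear costs at most $4\log\Lambda+1$. Indeed, divide that coordinate by $\Lambda$, shear by $w/\Lambda$, and multiply back, as in \cite{DB}.
\end{itemize}

\textbf{(Step 1: discretization).} Let $\pi=p*\gamma_d\in\mathsf G(R)$. Round the first two coordinates of the Gaussian noise to a grid of mesh $\eps$, replacing them by $0$ outside the disc of radius $1/\eps$, and absorb them into $p$. This gives a moderate number of atoms of moderate norm, with $W_2$ error $O(\eps)$. Rounding their weights to multiples of $1/n$, for a large enough moderate $n$, adds error at most $\eps$.

List the atoms with repetition in increasing order of their second coordinates, and add $j\eps/n$ to the second coordinate of the $j$th. We obtain points $y_j=(\alpha_j,\beta_j,\zeta_j)$ of moderate norm with $\beta_{j+1}-\beta_j\ge\eps/n$. Cut $\R$ into consecutive intervals $J_1,\dots,J_n$ of equal Gaussian mass, and set
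\[
T^*(x)=y_j+(0,0,z)\qquad\text{for }x_1\in J_j .
\]
Then $W_2(T^*_\#\gamma_d,\pi)=O(\eps)$.

\textbf{(Step 2: tables).} Each $J_j$ has length at least $1/n$. Let $\eta<1/(2n)$. Let $(\beta,\zeta)$ be the continuous function on $\R$ which equals $(\beta_j,\zeta_j)$ on $J_j$, except within distance $\eta$ of an endpoint, where it interpolates linearly. Let $\alpha$ interpolate linearly between the values $\alpha(\beta_j)=\alpha_j$ and be constant outside $[\beta_1,\beta_n]$. The map
\[
T^0(x)=\big(\alpha(\beta(x_1)),\ \beta(x_1),\ z+\zeta(x_1)\big)
\]
agrees with $T^*$ outside a set of probability at most $n\eta$, and $|T^0-T^*|\le4\max_j|y_j|$ everywhere. So we may take $1/\eta$ moderate with $\|T^0-T^*\|_{L^2(\gamma_d)}\le\eps$.

Each of $\alpha$, $\beta-1$ and $\zeta$ is piecewise linear and constant near $\pm\infty$. Its values, its slopes, and the number and positions of its knots are all moderate. Hence each has the form $\sum_ku_k\phi(a_k\,\cdot+b_k)$ with $\sum_k|u_k|(|a_k|+|b_k|)\le\Lambda$, for a moderate $\Lambda\ge1$. The bound does not involve $d$, because the output weights are measured in Euclidean norm.

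\textbf{(Step 3: the flow).} Take $\delta\le\eps/\Lambda$ with $1/\delta$ moderate. From the representation of $\zeta$, form
\[
\tilde\zeta(x_1,x_2)=\sum_ku_k\,\phi(a_kx_1+b_kx_2).
\]
This function is positively homogeneous, has Barron norm at most $\Lambda$, and satisfies $\tilde\zeta(x_1,1)=\zeta(x_1)$. Perform the following operations in order.
\begin{enumerate}
\item Multiply the second coordinate by $\delta$ and add $1$ to it.
\item Multiply the first two coordinates by $\Lambda$, add $\tilde\zeta/\Lambda$ evaluated at these coordinates to $z$, and divide them by $\Lambda$. By homogeneity, this adds $\tilde\zeta(x_1,1+\delta x_2)$ to $z$.
\item Add $\beta(x_1)-1$ to the second coordinate, using the third move.
\item Multiply the first coordinate by $\delta$. Then add to it $\alpha$ of the second coordinate, using the third move.
\end{enumerate}
The total cost is at most $16\log\Lambda+4\log(1/\delta)+4$. The resulting map is
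\[
T(x)=\big(\delta x_1+\alpha(\beta(x_1)+\delta x_2),\ \beta(x_1)+\delta x_2,\ z+\tilde\zeta(x_1,1+\delta x_2)\big).
\]
Since $|T(x)-T^0(x)|\le\delta|x_1|+3\Lambda\delta|x_2|$, we have $W_2(T_\#\gamma_d,\pi)=O(\eps)$.

Finally, take $\Lambda$ and $1/\delta$ to be powers of $2$. Each doubling or halving of a coordinate is then one ReLU layer of cost at most $2$, and each shear is one ReLU layer. Rescaling a neuron so that its input and output weights have equal norms makes its weight decay penalty at most $|u|(|a|+|b|)$. Thus $T_\#\gamma_d$ also lies in $\mathsf N(R')$.
\end{proof}

\subsection{Mutual information along a flow}\label{app:info}

\begin{lemma}\label{lem:info}
Let $t\mapsto X_t$ be an absolutely continuous curve of random vectors in $L^2$. Let $Z\sim\gamma_d$ be independent of it, and let $Y_t=\sqrt sX_t+Z$. Then $h(Y_t)$ is absolutely continuous, and for almost every $t$,
\[
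\frac d{dt}h(Y_t)=\sqrt s\,\E\big\la\dot X_t,\E[Z\mid Y_t]\big\ra=s\,\E\big\la\dot X_t,X_t-\E[X_t\mid Y_t]\big\ra .
\]
\end{lemma}
\begin{proof}
The density $q_t$ of $Y_t$ solves the continuity equation with velocity $\sqrt s\,\E[\dot X_t\mid Y_t]$. It has $\nabla\log q_t(Y_t)=-\E[Z\mid Y_t]$, so its Fisher information is at most $d$. The first equality is then the chain rule for entropy along absolutely continuous curves in $W_2$ \cite[Sections 10.1.2 and 10.4]{AGS}. For the second, note that $\E\la\dot X_t,Z\ra=0$ and $\E[Z\mid Y_t]-Z=\sqrt s\,(X_t-\E[X_t\mid Y_t])$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Apply Lemma \ref{lem:info} to $X_t=T_t(X_0)$ with $X_0\sim\mu$. If $X_t'$ is a conditionally independent copy of $X_t$ given $Y_t$, then
\[
\frac d{dt}\mathsf I_{\rho_t}(s)=\frac s2\,\E\big\la X_t-X_t',\,v_t(X_t)-v_t(X_t')\big\ra .
\]
Moreover,
\[
\frac s2\,\E\big[(X_t-X_t')(X_t-X_t')^\top\big]=s\,\E\Cov(X_t\mid Y_t)=\E\Cov(Z\mid Y_t)\preceq I_d .
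\]
By \eqref{eq:mono}, the derivative lies in $[-\tr Q_t^-,\tr Q_t^+]$, and integration gives \eqref{eq:twosided}. The function $\mathsf I_\nu-\mathsf I_\mu$ therefore has oscillation at most $R_++R_-$. Its derivative is $\frac12(\mmse_\nu-\mmse_\mu)$, so the second claim follows from \eqref{eq:Rpm}.
\end{proof}

Applying the first formula of Lemma \ref{lem:info} along a Wasserstein geodesic gives a continuity estimate of the kind proved in \cite{PW}:
\begin{equation}\label{eq:cont}
|\mathsf I_\mu(s)-\mathsf I_\nu(s)|\le\sqrt{sd}\;W_2(\mu,\nu).
\end{equation}

\subsection{The criterion for sublinear cost}\label{app:sub}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Assume (a). By Theorem \ref{thm:info} and \eqref{eq:cont},
\begin{equation}\label{eq:limit}
\frac1d\,\mathsf I_{\pi_d}(s)\to\frac12\log(1+s)\qquad\text{for every }s\ge0 .
\end{equation}
These functions are concave and the limit is differentiable, so their derivatives converge at each $s>0$. This is (c).

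Now assume (c), and write $X=X_d$. Since $\mmse_{\pi_d}\le\E|X|^2=O(d)$, dominated convergence gives \eqref{eq:limit}. Letting $s_d\to0$ slowly enough, we find that $M=\E[X\mid\sqrt{s_d}X+Z]$ satisfies
\[
I(X;M)=o(d),\qquad \E|X-M|^2\le d+o(d).
\]

\textbf{(Step 1: a small codebook).} We use Shannon's random coding argument \cite[Chapter 10]{CT}. Let $\iota$ be the logarithm of the density of $\Law(X,M)$ with respect to the product of its marginals. Put $L=\sqrt{d(1+I(X;M))}=o(d)$ and $N=\lceil e^{2L}\rceil$. Since $\E\iota_+\le I(X;M)+1$,
\[
\theta:=\mathbb P(\iota>L)+\exp(-Ne^{-L})\to0 .
\]
Let $\mathcal C$ consist of the origin and $N$ independent samples from $\Law(M)$. Fix $x$ and $r\ge0$, and let $a=\mathbb P(|X-M|^2\le r,\ \iota\le L\mid X=x)$. Each sample is within squared distance $r$ of $x$ with probability at least $e^{-L}a$. By convexity in $a$, we have $(1-e^{-L}a)^N\le1-a+\exp(-Ne^{-L})$. Averaging over $x$ gives
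\[
\mathbb P\big(\dist(X,\mathcal C)^2>r\big)\le\mathbb P\big(|X-M|^2>r\big)+\theta .
\]
Integrate this over $0\le r\le d/\sqrt\theta$, and use $0\in\mathcal C$ for larger $r$. By uniform integrability,
\[
\E\dist(X,\mathcal C)^2\le\E|X-M|^2+d\sqrt\theta+\E\big(|X|^2-d/\sqrt\theta\big)_+\le d+o(d).
\]
Fix a realization of $\mathcal C$ which satisfies this bound. A point of norm greater than $2d$ can be nearest to $X$ only if $|X|>d$. We may therefore delete all such points at a further cost $o(d)$. Let $m$ be the point of $\mathcal C$ nearest to $X$.

\textbf{(Step 2: each cell is nearly Gaussian).} Fix $t\in(0,1)$, and let $X^t=\sqrt tX+\sqrt{1-t}\,Z$. By \eqref{eq:Delta} and \eqref{eq:limit},
\[
h(X^t\mid m)\ge h(X^t)-\log|\mathcal C|=h(Z)-o(d).
\]
Also $\E|X^t-\sqrt t\,m|^2\le d+o(d)$. Hence
\[
\E\KL\big(\Law(X^t\mid m)\,\|\,\mathcal N(\sqrt t\,m,I_d)\big)=h(Z)-h(X^t\mid m)+\frac12\big(\E|X^t-\sqrt t\,m|^2-d\big)\le o(d).
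\]
By Talagrand's inequality, $\Law(X^t)$ is at squared distance $o(d)$ from $\mathsf G(R_d)$, where $R_d=\log(2d(N+1))=o(d)$. Finally, $\E|X-X^t|^2\le(1-t)(\E|X|^2+d)$. Letting $d\to\infty$ and then $t\uparrow1$ proves (b).
\end{proof}

\subsection{Discretization of the denoising process}\label{app:steps}

\begin{proof}[Proof of Corollary \ref{cor:steps}]
Take a transport of length $R<\infty$ from $\gamma_d$ to $\pi$. For $t<1$, let
\[
H(t)=\KL\big(\Law(S_t)\,\|\,\mathcal N(0,tI_d)\big)=\frac t2\big(\E|X|^2-d\big)-\Delta_\pi(t).
\]
The process $S$ is the F\"ollmer process of $\pi$. On $[0,1)$, its drift $u_t(S_t)$ is a square-integrable martingale, and $H'(t)=\frac12\E|u_t(S_t)|^2$. This is \cite[Proposition 9]{ELS}, applied after rescaling to each interval $[0,t]$ with $t<1$. In particular, $H$ is convex and $\Delta_\pi$ is concave.

By Girsanov's theorem and the orthogonality of martingale increments, the divergence in the statement is at most
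\[
H(\eta)+\frac12\sum_k\int_{t_k}^{t_{k+1}}\E|u_t(S_t)-u_{t_k}(S_{t_k})|^2dt
=H(\eta)+\sum_k\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,H''(dt).
\]
By convexity of relative entropy,
\[
H(\eta)\le\frac\eta2\,\E|X|^2+\frac d2\big(-\eta-\log(1-\eta)\big)\le\frac\eta2\big(\E|X|^2+d\big).
\]
The grid has spacing $\kappa\le2\log(1/\eta)/N\le1$ in $\log\frac t{1-t}$. So for $t\in[t_k,t_{k+1}]$,
\[
t_{k+1}-t\le(e^\kappa-1)\,t\,(1-t_{k+1})\le2\kappa\min\{t,1-t\}.
\]
Now $H''=-\Delta_\pi''$ and $\Delta_\pi(0+)=0$. By \eqref{eq:Delta} and \eqref{eq:twosided}, $\Delta_\pi$ takes values in $[-R_-,R_+]$. The Green's function representation of a concave function at the point $\frac12$ gives
\[
\int_0^1\min\{t,1-t\}\,H''(dt)=2\Delta_\pi(\tfrac12)-\Delta_\pi(0+)-\Delta_\pi(1-)\le2R_++R_-\le2R .
\]
The sum is therefore at most $4\kappa R\le8R\log(1/\eta)/N$. Taking the infimum over transports completes the proof.
\end{proof}

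\end{document}
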